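\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Chat}{\widehat{\mathbb{C}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Free Multiplicative Convolution of Invertible Square-Root Measures via a Covariance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cortinovis and Ying on the free multiplicative convolution of two square-root measures on compact intervals of $(0,\infty)$ with invertible T-transforms. The divided differences of the inverse T-transform of the convolution are expressed through a product of two covariances, and the Cauchy-Schwarz inequality then replaces the study of level curves. The bound on the support and the description of the image of the T-transform need no further assumption. The existence of two critical points and the square-root form of the resulting density also need the smooth factors of the input densities to be nonzero, at the endpoints and everywhere, respectively. The original proof uses these conditions tacitly, and we show by examples that neither can be dropped.
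\end{abstract}

%=====================================================================
\section{Introduction}

Take two large independent positive definite random matrices, one of them unitarily invariant, whose eigenvalue distributions approach $\mu_1$ and $\mu_2$. The eigenvalue distribution of their product approaches the \emph{free multiplicative convolution} $\mu=\mu_1\boxtimes\mu_2$; see~\cite{MS}. Voiculescu's formula~\cite{Voiculescu} gives an explicit function $t$ that inverts the T-transform of $\mu$, but only near the origin. To compute $\mu$ from $t$, one needs to know how far this relation extends, where $\mu$ is supported, and what form its density has. Cortinovis and Ying~\cite[Theorem 4.2]{CY} address these three questions for measures with square-root behavior and invertible T-transforms, and their algorithm for $\boxtimes$ rests on the answers.

\paragraph{Related literature.}
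The proof in~\cite[Appendix B]{CY} adapts the treatment of the additive case by Olver and Nadakuditi~\cite[Theorem 2.2]{ON}; both trace the curves on which the inverse transform is real. A second approach, which does not need invertibility, studies the boundary values of subordination functions. In this way, Bao, Erd\H{o}s, and Schnelli~\cite{BES} (for $\boxplus$) and Ji~\cite[Theorem 3.3]{Ji} (for $\boxtimes$) obtain two-sided square-root bounds when the input densities are comparable to Jacobi weights with exponents in $(-1,1)$. A third line of work starts from Haagerup's centered resolvents~\cite{Haagerup}. Using a spectral radius formula from~\cite{HL}, Lehner~\cite{Lehner} locates spectra by comparing the product of their $L^2$ norms with $1$. Belinschi, Bercovici, and Ho~\cite{BBH} combine this test with subordination and a monotonicity argument to show that connectedness of the support is preserved.

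\paragraph{Contributions.}
We prove the theorem of~\cite{CY} from Voiculescu's formula, Stieltjes inversion, and basic analysis. The main tool is the two-point identity in Lemma~\ref{lem:identity}, which we have not seen elsewhere. Several ideas around it are borrowed. On conjugate points it produces the quantity tested in~\cite{Lehner,BBH}. Proving injectivity by applying the Cauchy-Schwarz inequality to a divided difference goes back at least to Biane's work on convolution with a semicircle~\cite{Biane}. Lemma~\ref{lem:compact} is a qualitative form of the argument of~\cite[Lemma 3.12]{BES}.

One correction to the statement is unavoidable. The definition of square-root behavior in~\cite{CY} allows the smooth factor of the density to vanish, and then two assertions of the theorem can fail. Theorem~\ref{thm:main} keeps the assumptions of~\cite{CY} and attaches a nonvanishing condition only to those two assertions. The proof also covers Jacobi measures with exponents in $(-1,1]$, positive smooth factors, and invertible T-transforms, which addresses a question from~\cite[Section 7]{CY}.

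\paragraph{Outline.}
Section~\ref{sec:prelim} lists the facts that we use. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:examples} discusses the assumptions, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{sec:proofs} verifies the counterexamples and is not needed for the theorem.

%=====================================================================
\section{Preliminaries on free multiplicative convolution}\label{sec:prelim}

All measures below are probability measures with compact support in $(0,\infty)$.

\paragraph{Notation.}
We write $\Chat=\C\cup\{\infty\}$, and $\C^+$, $\C^-$ for the open upper and lower half-planes. The divided difference of a function $t$ is $t[w,v]=(t(w)-t(v))/(w-v)$, with $t[w,w]=t'(w)$. The symbols $X_1,X_2$ stand for \emph{classically} independent random variables with laws $\mu_1,\mu_2$.

\subsection{Measures with sqrt-behavior}

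\begin{definition}[{\cite[Definition 2.1]{CY}}]\label{def:sqrt}
A measure $\nu$ on $[a,b]$ has \emph{sqrt-behavior} if
\[
\mathrm{d}\nu(x)=\psi(x)\sqrt{x-a}\sqrt{b-x}\,\mathrm{d}x,
\]
where $\psi\in C^1([a,b])$ and $\psi'$ has bounded variation. We call $\psi$ the \emph{smooth factor}.
\end{definition}

\subsection{The T-transform and Voiculescu's formula}

The \emph{T-transform} of a measure $\nu$ on $[a,b]$ is
\[
T_\nu(z)=\int\frac{x}{z-x}\,\mathrm{d}\nu(x),\qquad z\in\Chat\setminus[a,b].
\]
It is holomorphic, has a simple zero at $\infty$, and satisfies $T_\nu(0)=-1$ and
\begin{equation}\label{eq:imT}
\im T_\nu(z)=-\im z\int\frac{x}{|z-x|^2}\,\mathrm{d}\nu(x).
\end{equation}
On $(-\infty,a)$ it decreases from $0$ to a limit $T_\nu(a)<-1$, and on $(b,\infty)$ it decreases from a limit $T_\nu(b)>0$ to $0$. We use two standard results; see~\cite[Chapters 3 and 4]{MS}.

\begin{theorem}[Stieltjes inversion]\label{thm:stieltjes}
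If $T_\nu$ extends continuously from $\C^+$ to an open real interval, then $x\,\mathrm{d}\nu(x)=-\frac1\pi\im T_\nu(x+i0)\,\mathrm{d}x$ on that interval.
\end{theorem}

\begin{theorem}[Voiculescu~\cite{Voiculescu}]\label{thm:voiculescu}
The measure $\mu=\mu_1\boxtimes\mu_2$ has compact support in $(0,\infty)$. For $w$ near $0$, the local inverses of the T-transforms at $\infty$ satisfy
\[
T_\mu^{-1}(w)=\frac{w}{1+w}\,T_{\mu_1}^{-1}(w)\,T_{\mu_2}^{-1}(w).
\]
\end{theorem}

%=====================================================================
\section{A proof via a covariance identity}\label{sec:main}

The following hypotheses are those of~\cite[Assumptions 4.1]{CY}.

\begin{assumptions}\label{ass}
For $j=1,2$:
\begin{itemize}
\item $\mu_j$ has support $[a_j,b_j]\subset(0,\infty)$;
\item $\mu_j$ has sqrt-behavior, with smooth factor $\psi_j$;
\item $T_j:=T_{\mu_j}$ is injective on $\Chat\setminus[a_j,b_j]$.
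\end{itemize}
\end{assumptions}

The inverses $z_j:=T_j^{-1}$ are both defined on the open set $\Omega$, the intersection of the images of $T_1$ and $T_2$. By~\eqref{eq:imT},
\[
\Omega\cap\R=(\alpha,\beta),\qquad \alpha:=\max_j T_j(a_j)<-1,\qquad \beta:=\min_j T_j(b_j)>0.
\]
Since $z_j(0)=\infty$ and $z_j(-1)=0$, the function
\[
t(w):=\frac{w}{1+w}\,z_1(w)\,z_2(w)
\]
is holomorphic on $\Omega$ except for a simple pole at $0$. It commutes with complex conjugation.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass} hold and let $\mu=\mu_1\boxtimes\mu_2$. There are $\xi_a\in[\alpha,-1)$ and $\xi_b\in(0,\beta]$ such that
\begin{equation}\label{eq:signs}
t'<0\ \text{ on }(\xi_a,\xi_b)\setminus\{0\},\qquad t'>0\ \text{ on }(\alpha,\xi_a)\cup(\xi_b,\beta).
\end{equation}
Put $a:=t(\xi_a)$ and $b:=t(\xi_b)$, understood as one-sided limits if $\xi_a=\alpha$ or $\xi_b=\beta$.
\begin{itemize}
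\item[(i)] The support of $\mu$ lies in $[a,b]$, and $T_\mu$ is injective on $\Chat\setminus[a,b]$ with inverse $t$.
\item[(ii)] A non-real point $w$ belongs to $T_\mu(\Chat\setminus[a,b])$ if and only if $w\in\Omega$ and
\[
\sgn\im t(w)=-\sgn\im w.
\]
A real point $w$ belongs to it if and only if $\xi_a<w<\xi_b$.
\item[(iii)] If $\psi_j(a_j),\psi_j(b_j)\ne0$ for $j=1,2$, then $\xi_a$ and $\xi_b$ are the unique zeros of $t'$ in $(\alpha,0)$ and $(0,\beta)$. Moreover $a<b$, and near both endpoints of $[a,b]$ we have $\mathrm{d}\mu(x)=\psi(x)\sqrt{x-a}\sqrt{b-x}\,\mathrm{d}x$ with $\psi$ analytic and positive.
\item[(iv)] If $\psi_j$ has no zero in $[a_j,b_j]$ for $j=1,2$, then $\mu$ has sqrt-behavior, and its smooth factor is analytic and positive on all of $[a,b]$.
\end{itemize}
\end{theorem}

Real points are listed separately in (ii) because both signs vanish there. The proof has four steps:
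\begin{enumerate}
\item Find a set $D\subset\Omega$ on which $t$ is injective.
\item Determine the real points of $D$.
\item Show that $t(D)=\Chat\setminus[a,b]$.
\item Read off the density of $\mu$ at the boundary of $D$.
\end{enumerate}

\subsection{Step 1: The identity}

For $w\in\Omega$, define the bounded random variables
\[
f_j(w):=\frac{X_j}{z_j(w)-X_j},\qquad
\varphi_w:=\frac{(f_1(w)-w)(f_2(w)-w)}{w(1+w)}.
\]
Note that $\E f_j(w)=w$. Both factors in the numerator of $\varphi_w$ are holomorphic in $w$ and vanish at $0$ and $-1$, so $\varphi_w$ extends continuously with $\varphi_0=\varphi_{-1}=0$. Let
\[
N(w):=\E|\varphi_w|^2,\qquad D:=\{w\in\Omega: N(w)<1\}.
\]
The set $D$ is open and contains $0$ and $-1$.

\begin{lemma}\label{lem:identity}
For $w,v\in\Omega\setminus\{0\}$ we have
\begin{equation}\label{eq:identity}
d_1d_2\;t[w,v]=wv\,\bigl(\E[\varphi_w\varphi_v]-1\bigr),
\qquad\text{where } d_j:=\E\frac{X_j}{(z_j(w)-X_j)(z_j(v)-X_j)}.
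\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume $w\neq v$ and $w,v\ne-1$. Put $p=w(1+v)$ and $q=v(1+w)$, and consider the covariances $C_j=\E[f_j(w)f_j(v)]-wv$. Writing the numerator of $f_j(w)$ as $z_j(w)-(z_j(w)-X_j)$ gives $\E[f_j(w)f_j(v)]=z_j(w)d_j-v$. From this and the symmetric relation,
\[
z_j(w)\,d_j=C_j+q,\qquad z_j(v)\,d_j=C_j+p.
\]
Therefore
\begin{align*}
(1+w)(1+v)\,d_1d_2\,\bigl(t(w)-t(v)\bigr)
&=p\,(C_1+q)(C_2+q)-q\,(C_1+p)(C_2+p)\\
&=(p-q)(C_1C_2-pq).
\end{align*}
Finally, $p-q=w-v$, and $C_1C_2=pq\,\E[\varphi_w\varphi_v]$ by independence.
\end{proof}

The lemma has two immediate consequences. First, for $v=\bar w$ we have $d_j>0$ and $\varphi_v=\overline{\varphi_w}$. So for $w\in\Omega\setminus\{0\}$,
\begin{equation}\label{eq:rule}
\sgn\bigl(N(w)-1\bigr)=
\begin{cases}
\sgn\bigl(\im t(w)/\im w\bigr)&\text{if } w\notin\R,\\
\sgn t'(w)&\text{if } w\in\R.
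\end{cases}
\end{equation}
Second, for $w,v\in D\setminus\{0\}$ the Cauchy-Schwarz inequality gives $|\E[\varphi_w\varphi_v]|<1$, so $t[w,v]\neq0$. As $0$ is the only pole, \emph{$t$ is injective on $D$}.

\subsection{Step 2: The real axis}

\begin{lemma}\label{lem:real}
We have $N<1$ on $[-1,0]$, $N'<0$ on $(\alpha,-1)$, and $N'>0$ on $(0,\beta)$.
\end{lemma}

\begin{proof}
For real $w\ne0,-1$ we have $N=n_1n_2$, where $n_j=\operatorname{Var}f_j(w)/(w(1+w))$. Drop the index $j$ and put $g=1+f$ and $h=\E[fg]$. Then
\[
fg=\frac{zX}{(z-X)^2},\qquad 1+n=\frac{h}{w(1+w)}.
\]
If $-1<w<0$, then $z<0$ and $h<0$. Hence $-1<n<0$, and $N<1$.

If $w\notin[-1,0]$, then $n>0$, and $f$ and $g$ have the sign of $w$. The derivative of $f$ in $w$ is $-(z'/z)fg$. It has mean $1$, so it equals $fg/h$. Thus $h'=\E[fg(f+g)]/h$, and
\[
\frac{n'}{1+n}=\frac{h'}{h}-\frac1{1+w}-\frac1w
=\left(\frac{\E[f^2g]}{h^2}-\frac1{\E g}\right)+\left(\frac{\E[fg^2]}{h^2}-\frac1{\E f}\right).
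\]
Since $f$ is not constant, the Cauchy-Schwarz inequality gives $h^2<\E[f^2g]\,\E g$ and $h^2<\E[fg^2]\,\E f$. So both brackets have the sign of $w$, and so do $n_1'$, $n_2'$, and $N'$.
\end{proof}

It follows that $D\cap\R$ is an interval $(\xi_a,\xi_b)\supset[-1,0]$, and that $N>1$ on $(\alpha,\xi_a)\cup(\xi_b,\beta)$. By~\eqref{eq:rule}, this proves~\eqref{eq:signs}.

\subsection{Step 3: The support of $\mu$ and the image of its T-transform}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Let $w\in D\setminus\R$ and take $v=\bar w$ in~\eqref{eq:identity}. This gives $d_1d_2\,|\im t(w)|\le|w|^2\,|\im w|$. Here $|\im w|=d_1|\im z_1(w)|$ by~\eqref{eq:imT}, and $|w|^2=|\E f_2(w)|^2\le \E|f_2(w)|^2\le b_2d_2$. Since the indices can be exchanged, we obtain
\begin{equation}\label{eq:bound}
|\im t(w)|\le b_2\,|\im z_1(w)|,\qquad |\im t(w)|\le b_1\,|\im z_2(w)|.
\end{equation}

Suppose that $w_k\in D$ and $t(w_k)\to\zeta\in\C\setminus\R$. By~\eqref{eq:bound}, along a subsequence $z_j(w_k)\to\zeta_j\in\Chat\setminus\R$ for $j=1,2$. Then $w_k$ tends to $w:=T_1(\zeta_1)=T_2(\zeta_2)\in\Omega$, with $t(w)=\zeta$ and $N(w)\le1$. As $\zeta$ is not real, \eqref{eq:rule} excludes $N(w)=1$, so $w\in D$. Hence $t(D)\cap(\C\setminus\R)$ is closed in $\C\setminus\R$. It is open by the open mapping theorem, and it meets both half-planes because of the pole at $0$. Therefore $t(D)\supset\C\setminus\R$.

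By~\eqref{eq:rule}, non-real points of $D$ have non-real images. By~\eqref{eq:signs}, $t$ maps $(\xi_a,0)$ onto $(-\infty,a)$ and $(0,\xi_b)$ onto $(b,\infty)$, and $a\le b$ by injectivity. So $t$ is a conformal bijection from $D$ onto $\Chat\setminus[a,b]$. By Theorem~\ref{thm:voiculescu}, its inverse agrees with $T_\mu$ near $\infty$, hence on $\C^+\cup\C^-$. The inverse is real on $\R\setminus[a,b]$, so $\mu$ has no mass there by Theorem~\ref{thm:stieltjes}. This proves (i) and shows that $T_\mu(\Chat\setminus[a,b])=D$. By~\eqref{eq:rule} and Step 2, the latter is (ii).
\end{proof}

\subsection{Step 4: The density of $\mu$}

The smooth factors enter only through one observation: if $y\in[a_j,b_j]$ and $\psi_j(y)\ne0$, then
\begin{equation}\label{eq:diverge}
\E\,(X_j-y)^{-2}=\infty.
\end{equation}

\begin{lemma}\label{lem:compact}
Let $w_k\in D$ and $z_j(w_k)\to\zeta_j\in\Chat$ for $j=1,2$. Assume that~\eqref{eq:diverge} holds for $y=\zeta_j$ whenever $\zeta_j\in[a_j,b_j]$. Then $w_k$ converges to a point of $\Omega$.
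\end{lemma}

\begin{proof}
Since $w_k=T_j(z_j(w_k))$, this is clear if $\zeta_j\notin[a_j,b_j]$ for both $j$. It is also clear if some $\zeta_j$ is $0$ or $\infty$, as then $w_k$ tends to $-1$ or $0$. In the remaining case, write
\[
N(w_k)=\prod_{j=1}^2\frac{s_{j,k}^2-|w_k|^2}{|w_k|\,|1+w_k|},\qquad s_{j,k}:=\bigl(\E|f_j(w_k)|^2\bigr)^{1/2}.
\]
If $\zeta_j\notin[a_j,b_j]$, the $j$th factor has a positive limit, because $X_j/(\zeta_j-X_j)$ is not constant. If $\zeta_j\in[a_j,b_j]$, then $s_{j,k}\to\infty$ by Fatou's lemma and~\eqref{eq:diverge}. As $X_j\neq\zeta_j$ almost surely, $f_j(w_k)/s_{j,k}\to0$ almost surely. These variables are bounded in $L^2$, hence uniformly integrable, so their means $w_k/s_{j,k}$ tend to $0$ and the $j$th factor tends to $\infty$. This happens for at least one $j$, which contradicts $N(w_k)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
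As $w\uparrow\xi_b$, each $z_j(w)$ decreases to a limit in $[b_j,\infty)$. Lemma~\ref{lem:compact} gives $\xi_b\in\Omega$, so $\xi_b<\beta$ and $N(\xi_b)=1$. On the real axis, \eqref{eq:identity} reads $t'=w^2(N-1)/(d_1d_2)$. By Lemma~\ref{lem:real}, $t'(\xi_b)=0$ and $t''(\xi_b)>0$. In the same way $\xi_a>\alpha$, $t'(\xi_a)=0$, and $t''(\xi_a)<0$. Uniqueness follows from~\eqref{eq:signs}.

Near $\xi_b$ we can thus write $t(w)=b+r(w)^2$, where $r$ is holomorphic, real on the real axis, and $r'(\xi_b)<0$. Its local inverse $H(u)=\xi_b+c_1u+c_2u^2+\cdots$ has real coefficients and $c_1<0$. For real $z>b$ close to $b$, the point $T_\mu(z)$ lies just to the left of $\xi_b$, so
\begin{equation}\label{eq:edge}
T_\mu(z)=H\bigl(\sqrt{z-b}\,\bigr).
\end{equation}
By analytic continuation, this also holds for $z\in\C^+$ near $b$. For $x\le b$ near $b$, Theorem~\ref{thm:stieltjes} now gives
\[
\pi x\,\mathrm{d}\mu(x)=\sqrt{b-x}\,\bigl(-c_1+c_3(b-x)-c_5(b-x)^2+\cdots\bigr)\,\mathrm{d}x.
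\]
Hence $a<b$, and $\mu$ has the stated form near $b$. The point $a$ is treated in the same way, with $t(w)=a-r(w)^2$ and $r'(\xi_a)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
By (iii), it suffices to show that $\mu$ has a positive analytic density near each $y\in(a,b)$. By Lemma~\ref{lem:compact} and the compactness of $\Chat$, a subsequence of $T_\mu(y+i/k)\in D\cap\C^-$ converges to some $w\in\Omega\cap\overline D$ with $t(w)=y$. The real points with $N\le1$ form $[\xi_a,\xi_b]$, which $t$ maps outside $(a,b)$. So $w\in\C^-$.

If $t-y$ vanishes to order $m$ at $w$, every $z\in\C^+$ close to $y$ has $m$ distinct preimages near $w$. They all lie in $D$ by~\eqref{eq:rule}, so they all equal $T_\mu(z)$. Hence $m=1$, and the local inverse of $t$ at $w$ continues $T_\mu$ analytically across $y$, with values in $\C^-$. Theorem~\ref{thm:stieltjes} completes the proof.
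\end{proof}

\begin{remark}[Comparison with earlier proofs]
The proof in~\cite{CY} imports from~\cite{ON} the boundary continuity of $T_j$ and the expansion of $T_j^{-1}$ at the images of the endpoints. It then applies a maximum principle and a topological analysis of the curves where $t$ is real. Here, $T_j$ is never continued to the support of $\mu_j$, and nothing about the shape of $\Omega$ off the real axis is needed. We also do not use the subordination theorem, the boundary continuity of subordination functions, or Nevanlinna representations, on which~\cite{BES,Ji,BBH} rely. Those works, in return, apply without invertibility.
\end{remark}

%=====================================================================
\section{Strengths and limitations of the theorem}\label{sec:examples}

\begin{remark}[Jacobi measures]\label{rmk:jacobi}
We used sqrt-behavior only to know that $\mu_j$ has no atoms and to obtain~\eqref{eq:diverge}; the proof allows $\alpha=-\infty$ and $\beta=\infty$. So all conclusions of Theorem~\ref{thm:main} hold for atomless measures on $[a_j,b_j]\subset(0,\infty)$ with injective T-transforms that satisfy~\eqref{eq:diverge} at every $y\in[a_j,b_j]$. The last condition is met by the densities $(x-a_j)^{p_j}(b_j-x)^{q_j}\psi_j(x)$ with $-1<p_j,q_j\le1$ and $\psi_j$ continuous and positive.
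\end{remark}

Positivity is used in~\cite{CY} without being stated: at the endpoints in Proposition B.5, and in the interior in Claim \#1 of Appendix B. (The endpoint condition is explicit in~\cite{ON}.) The next two examples satisfy Assumptions~\ref{ass} and show that neither condition can be dropped. In both, $\mu_2$ is the Marchenko-Pastur law with parameter $\lambda\in(0,1)$, whose smooth factor is $1/(2\pi\lambda x)$, and
\[
\mathrm{d}\mu_1(x)=\kappa\,\frac{P(x)}{x}\,\mathrm{d}\sigma(x),\qquad
\mathrm{d}\sigma(x)=\frac1{2\pi}\sqrt{(x-1)(5-x)}\,\mathrm{d}x,\qquad x\in[1,5],
\]
where $P$ is a polynomial and $\kappa>0$ is the normalizing constant.

\begin{example}[Zeros at the endpoints]\label{ex:end}
Let $P(x)=(x-1)(5-x)$ and let $\lambda$ be small enough. Then $t'$ has no zero in $(0,\beta)$. In particular, Remark~\ref{rmk:jacobi} does not extend to the exponent $3/2$.
\end{example}

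\begin{example}[A zero in the interior]\label{ex:interior}
Let $P(x)=(x-3+\sqrt3)^2$ and $\lambda=1/(3\kappa)$. Then the hypothesis of Theorem~\ref{thm:main}(iii) holds, but $\mu$ does not have sqrt-behavior in the sense of Definition~\ref{def:sqrt}.
\end{example}

Both mechanisms are known for additive convolution with a semicircle; see~\cite{LS} and~\cite{CKLW}, respectively. The examples show that invertibility does not rule them out.

%=====================================================================
\section{Conclusions}\label{sec:conclusions}

Under Assumptions~\ref{ass}, the image of $T_\mu$ is the set where $\E|\varphi_w|^2<1$. The identity~\eqref{eq:identity} gives both the sign criterion and the injectivity of $t$ on this set. When the smooth factors do not vanish, the set stays away from the boundary of $\Omega$, and the form of the density follows by inverting $t$ locally. We have not determined exactly which inputs with vanishing smooth factors still produce sqrt-behavior.

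\appendix

\section{Proofs of the claims in Section~\ref{sec:examples}}\label{sec:proofs}

The measure $x\,\mathrm{d}\mu_2(x)$ is the semicircle law with mean $1+\lambda$ and variance $\lambda$. So $T_2$ is a bijection onto the disk $|w|<\lambda^{-1/2}$, and $z_2(w)=(1+w)(1+\lambda w)/w$. Thus $t=Z\circ z_1$ on $\Omega$, where
\[
Z(z):=z\,(1+\lambda T_1(z)),\qquad Z'(z)=1-\lambda\,\E\frac{X_1^2}{(z-X_1)^2}.
\]
We parametrize $\Chat\setminus[1,5]$ by $z=3+v+1/v$ with $|v|<1$. For $m=0,1,2$, the integral $\int (x-3)^m(z-x)^{-1}\mathrm{d}\sigma(x)$ equals $v$, $v^2$, and $v+v^3$, respectively.

\begin{proof}[Proof for Example~\ref{ex:end}]
Here $T_1=\kappa(3v-v^3)$. This is injective, since $3-(u^2+uv+v^2)\ne0$ for $|u|,|v|<1$. The number $M=\E[X_1^2/(5-X_1)^2]$ is finite. If $\lambda M<1$, then $Z'>0$ on $(5,\infty)$, so $t'=(Z'\circ z_1)\,z_1'<0$ on $(0,\beta)$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:interior}]
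Here $T_1=\kappa\bigl((v+\rho)^3-\rho^3\bigr)$ with $\rho=2/\sqrt3$. This is injective, since $|\arg(v+\rho)|<\pi/3$ for $|v|<1$. With $x_0=3-\sqrt3$ we have
\[
w_0:=\E\frac{X_1}{x_0-X_1}=-\sqrt3\,\kappa<(2\sqrt3-5)\kappa=T_1(1)\le\alpha,
\qquad \E\frac{X_1^2}{(x_0-X_1)^2}=3\kappa=\frac1\lambda.
\]
As $T_1(1)<-1$, the Cauchy-Schwarz inequality gives $1<w_0^2<1/\lambda$. So $\lambda\in(0,1)$, and $w_0$ lies in the image of $T_2$.

The functions $T_1$ and $Z$ continue analytically from $\C^+$ across $x_0$. Dominated convergence along the vertical line gives $T_1(x_0)=w_0$ and $Z'(x_0)=0$. For real $x$ near $x_0$, $\im Z(x)$ is $(x-x_0)^2$ times a negative continuous function, by Theorem~\ref{thm:stieltjes}. Hence
\[
Z(z)=y_0+A(z-x_0)^2+O(|z-x_0|^3),\qquad y_0\in\R,\quad\im A<0.
\]
The number $i/A$ has negative real part, so it has a square root $\gamma\in\C^+$. For small $\varepsilon>0$, the equation $Z(z)=y_0+i\varepsilon$ then has a solution $z_\varepsilon=x_0+\gamma\sqrt\varepsilon+O(\varepsilon)\in\C^+$, and $T_1(z_\varepsilon)\in\Omega\cap\C^-$. By Theorem~\ref{thm:main}(i), (ii), and~\eqref{eq:imT},
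\[
T_\mu(y_0+i\varepsilon)=T_1(z_\varepsilon)\to w_0,\qquad -\im T_\mu(y_0+i\varepsilon)\ge c\sqrt\varepsilon
\]
for some $c>0$. For real $y\notin(a,b)$ we have $T_\mu(y+i0)\in[\xi_a,\xi_b]$, by (ii), \eqref{eq:edge}, and its analog at $a$. Since $w_0<\alpha$, it follows that $y_0\in(a,b)$. By (iii), $a$ and $b$ belong to the support of $\mu$.

If $\mu$ had sqrt-behavior, the density of $x\,\mathrm{d}\mu(x)$ would therefore be Lipschitz near $y_0$. Its Poisson integral $-\frac1\pi\im T_\mu(y_0+i\varepsilon)$ would then differ from its limit, which is $0$, by $O(\varepsilon\log(1/\varepsilon))$. This contradicts the lower bound above.
\end{proof}

\end{document}
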